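\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{\bf Sharp limits on damping shocks by constraining agents\\
in network aggregative games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central authority can damp shocks in a network aggregative game by holding
some agents at their unperturbed strategies. We determine how much this
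intervention can guarantee. If the interaction matrix is non-negative, has zero
diagonal and has spectral norm at most $\beta<1$, and a fraction $\delta$ of
the agents may be constrained, then the best shock multiplier that can be
guaranteed on all networks is
\[
\max\left\{\frac{1-(1+\beta)\delta}{1-\beta},\
\frac{1-\delta}{1-\beta(1-\delta)}\right\}.
\]
The perfect matching and the complete network give the lower bound. The upper
bound is achieved on every network by a lottery that ignores the shocks and
constrains each agent with probability $\delta$. A deterministic group achieves
it up to an error that vanishes as the population grows. In contrast, for
$\beta\ge0.9$, constraining half of the agents by key-player centrality can
leave a multiplier of order $1/(1-\beta)$, although the optimum is below one.
For opinion dynamics on row stochastic networks without self-loops, where the
norm condition may fail, the same bound holds for every agent up to an additive
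$1/2$, and with no loss if $\delta=1/2$ or $\delta\ge2/3$.
\end{abstract}

\section{Introduction}

In a network aggregative game (NAG) each agent responds to a weighted sum of
the strategies of its neighbours, so that shocks travel through the network and
can be amplified by it \cite{acemoglu}. Parise and Ozdaglar \cite{parise}
derived a formula for the sensitivity of the Nash equilibrium under
constraints. They applied it to an authority that can hold an agent at its
unperturbed strategy, and showed that in quadratic games the best agent to
constrain ex-ante is the key player of \cite{ballester06}. They also noted that
the formula covers groups of agents. Their analysis evaluates an intervention
on a given network. It leaves open how much the best intervention can be relied
on to achieve, and this is the question that we answer.

We work under a uniform version of the norm condition of \cite{parise}, which
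says that the interaction matrix has norm at most $\beta<1$. The
\emph{multiplier} is the average response of the agents to a common shock, in
units of the direct effect of the shock. Without intervention it can be as
large as $1/(1-\beta)$. Our first result is the \emph{exact worst case for
randomized interventions}. If a fraction $\delta$ of the agents may be
constrained on average, then the best multiplier that can be guaranteed on
networks of all sizes is
\begin{equation}\label{eq:Phi}
\Phi(\beta,\delta):=\max\left\{\frac{1-(1+\beta)\delta}{1-\beta},\
\frac{1-\delta}{1-\beta(1-\delta)}\right\}.
\end{equation}
The worst network changes at the budget $\delta^\star:=\beta/(1+\beta)$. Below
it the perfect matching is worst, and above it a large complete network is. At
$\delta^\star$ the value is one, as if there were no network and no
intervention. The lower bound holds even if the authority observes the shocks.
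The upper bound is achieved by a lottery that does not depend on the shocks and
constrains all agents with the same probability. It is a bound in operator
norm, so it also covers heterogeneous shocks of any size in nonlinear,
multidimensional games.

Our second result concerns \emph{deterministic groups of a prescribed size}.
For doubly stochastic networks with an even number of agents we find the exact
worst case for every group size. Under the norm condition alone, we show that
the worst case converges to \eqref{eq:Phi} as the population grows.

We then return to two applications of \cite{parise}. The first is
\emph{quadratic network games}, where we show that the key-player rule does not
extend to groups. On a symmetric network, choosing half of the agents by
inter-centrality can leave a fixed share of the largest possible multiplier
$1/(1-\beta)$, whether or not the centralities are recomputed after each choice.
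The second is \emph{opinion dynamics}, which is treated in \cite{parise} for
doubly stochastic networks. We allow any row stochastic network without
self-loops. We prove the bound \eqref{eq:Phi} for each single agent if
$\delta=1/2$ or $\delta\ge(1+\beta)/(2+\beta)$, and up to an additive $1/2$
otherwise. A consequence is that every finite Markov chain without self-loops
has a random target, containing each state with probability $1/2$, whose mean
hitting time is at most one from every state.

The deterministic version of our problem is the key group problem of
\cite{ballester10}, where it is shown to be NP-hard and the greedy rule is
shown to approximate the optimal \emph{reduction} of the output. See \cite{sun}
for group inter-centrality and the suboptimality of the greedy rule, and
\cite{gionis,damonte} for related targeting problems. These works optimize on a
given network. The closest results that hold for all networks come from two
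other sources. The first is the decomposition argument of Lov\'asz
\cite{lovasz} and the paving of non-negative matrices \cite{berman}. Under the
norm condition they give the upper bound \eqref{eq:Phi} at the budgets
$\delta=1-1/k$, with $k$ an integer (Remark~\ref{rem:lovasz}). Mixing these
solutions gives the right order of magnitude at other budgets but not the right
value: at $\delta^\star$ it gives $(2+\beta)/(2+\beta-\beta^2)$ instead of one.
For row stochastic matrices the corresponding result is Ball's lemma
\cite{bourgain}, which yields $k$ blocks with row sums at most $2/k$ and says
nothing for $k=2$. The second source is determinantal sampling, which appears
as the set of roots of a random spanning forest in \cite{avena} and for which
the expected inverse has a closed form \cite{mutny}. It is not worst-case
optimal. On the perfect matching with $\delta=1/2$ its multiplier is
$1/(1-\beta+\sqrt{1-\beta^2})$, which diverges as $\beta\to1$, while
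$\Phi(\beta,1/2)<1$.

Our proofs borrow three ideas. Minimizing the weight inside a set to obtain a
threshold property goes back to \cite{lovasz,favaron}. Ordering a random
variable oppositely to a sum of others while keeping its law is the
rearrangement step of \cite{puccetti}. Reweighting the rows of a directed
network before partitioning it is the idea behind Ball's lemma.

Section~\ref{sec:nag} contains the model and the result for lotteries, and
Section~\ref{sec:groups} treats deterministic groups. The two applications are
in Sections~\ref{sec:quad} and~\ref{sec:opinion}.

\subsubsection*{Notation}
We write $[N]:=\{1,\dots,N\}$ and $a_+:=\max\{a,0\}$. The vector of ones is
$\one$, the indicator of $T\subseteq[N]$ is $\one_T$, and $e_j:=\one_{\{j\}}$.
The symbol $\|\cdot\|$ stands for the Euclidean or the spectral norm, and
inequalities between vectors or matrices are entrywise. For a square matrix
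$W$, we let $\bar W:=(W+W^\top)/2$ and let $W_T$ be the principal submatrix on
$T$. Throughout, $\beta\in(0,1)$, and $\mc W(N,\beta)$ is the set of
non-negative $N\times N$ matrices with zero diagonal and norm at most $\beta$.
Given a budget $\delta\in[0,1]$, we always write $p:=1-\delta$.

\section{Interventions in network aggregative games}\label{sec:nag}

\subsection{The model}

There are $N$ agents and a non-negative matrix $P$ with zero diagonal. Agent
$i$ chooses $x^i$ in a non-empty closed convex set $\mc X^i\subseteq\R^n$ to
minimize $J^i(x^i,z^i,y^i)$. Here $z^i:=\sum_jP_{ij}x^j$, and $y^i$ is a shock.

\begin{assumption}[Norm condition]\label{ass:norm}
Each $J^i$ is differentiable and $\kappa_1$-strongly convex in $x^i$. The
gradient $\nabla_{x^i}J^i$ is $\kappa_2$-Lipschitz in $z^i$ and
$\kappa_3$-Lipschitz in $y^i$. The \emph{interaction matrix}
$W:=(\kappa_2/\kappa_1)P$ belongs to $\mc W(N,\beta)$.
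\end{assumption}

This is the condition $\kappa_1-\kappa_2\|P\|>0$ of \cite{parise}, with
constants that do not depend on the point. Let $x^\star(0)$ be the equilibrium
without shocks. We describe an intervention by the set $T$ of agents that
remain \emph{free}. Each agent $i\notin T$ is constrained to play
$x^{\star i}(0)$. Let $M_T$ be the $N\times N$ matrix that equals
$(I-W_T)^{-1}$ on $T\times T$ and zero elsewhere, and set
\[
V(T):=\one^\top M_T\one .
\]
The multiplier of the intervention is $V(T)/N$. By the Neumann series, $M_T$ is
non-negative, is entrywise non-decreasing in $T$, and has norm at most
$1/(1-\beta)$. The following standard comparison explains its role.

\begin{proposition}[Effect of the shocks]\label{prop:compare}
Under Assumption~\ref{ass:norm}, the game with free set $T$ and shocks $y$ has
a unique Nash equilibrium $x^\star(y\mid T)$. The vectors with entries
$d_i:=\|x^{\star i}(y\mid T)-x^{\star i}(0)\|$ and $|y|_i:=\|y^i\|$ satisfy
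\begin{equation}\label{eq:compare}
d\le(\kappa_3/\kappa_1)\,M_T|y| .
\end{equation}
\end{proposition}

\begin{proof}
Write $F:=\nabla_{x^i}J^i$, and let $x,x'$ be the best responses of agent $i$
to $(z,\eta)$ and $(z',\eta')$. Optimality gives
$F(x,z,\eta)^\top(x-x')\le0\le F(x',z',\eta')^\top(x-x')$. Together with strong
convexity this yields
\[
\kappa_1\|x-x'\|^2\le\big(F(x',z',\eta')-F(x',z,\eta)\big)^\top(x-x'),
\]
so that $\kappa_1\|x-x'\|\le\kappa_2\|z-z'\|+\kappa_3\|\eta-\eta'\|$. The joint
best response of the free agents is therefore a contraction with factor
$\beta$, which gives existence and uniqueness. The same inequality gives
$d_i\le(Wd)_i+(\kappa_3/\kappa_1)|y|_i$ for $i\in T$. Since $d$ vanishes
outside $T$ and $(I-W_T)^{-1}\ge0$, we obtain \eqref{eq:compare}.
\end{proof}

Equality holds in \eqref{eq:compare} for linear-quadratic games with
non-negative shocks (Section~\ref{sec:quad}). Lower bounds on $M_T$ are
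therefore realized by games that satisfy Assumption~\ref{ass:norm}.

\begin{definition}[Lottery]
A \emph{$\delta$-lottery} is a random set $T\subseteq[N]$ such that
$\Pr[i\notin T]=\delta$ for every agent $i$.
\end{definition}

The laws of $\delta$-lotteries form a non-empty compact polytope.

\subsection{Connection between interventions and a scalar problem}

We reduce the study of $M_T$ to one scalar inequality for each agent.

\begin{definition}[Exposure and energy]
A pair $(\pi,Q)$ is \emph{reversible} if $\pi\in\R^N$ is positive, $Q$ is
non-negative with zero diagonal, and $\pi_iQ_{ij}=\pi_jQ_{ji}$ for all $i,j$.
The \emph{exposure} of agent $i$ to a set $T$ is $r_i(T):=(Q\one_T)_i$. The
\emph{energy} of $\xi\in[0,1]^N$ is
$\mc E(\xi):=\sum_{i,j}\pi_iQ_{ij}\xi_i\xi_j$.
\end{definition}

Because the diagonal is zero, $r_i(T)$ does not depend on whether $i\in T$, and
\begin{equation}\label{eq:increment}
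\mc E(\one_{T\cup\{i\}})-\mc E(\one_{T\setminus\{i\}})=2\pi_ir_i(T).
\end{equation}
Let $W\in\mc W(N,\beta)$ and $b\in(0,1)$. Any positive vector $u$ with
$\bar Wu\le bu$ gives the reversible pair
\begin{equation}\label{eq:pair}
\pi_i:=u_i^2,\qquad Q_{ij}:=\bar W_{ij}u_j/u_i,
\qquad\text{with}\quad Q\one\le b\one .
\end{equation}
Such a vector exists for every $b\in(\beta,1)$. Indeed, since
$\|\bar W\|\le\beta$,
\begin{equation}\label{eq:u}
u:=(I-\bar W/b)^{-1}\one\quad\text{satisfies}\quad
u\ge\one,\quad\bar Wu=b(u-\one),\quad\|u\|^2\le RN,
\end{equation}
where $R:=(1-\beta/b)^{-2}$.

\begin{lemma}[Diagonal bound]\label{lem:diag}
For the pair \eqref{eq:pair}, all $T\subseteq[N]$ and all $a,y\in\R^N$,
\[
a^\top M_Ty\le\frac12\sum_{i\in T}\frac{a_i^2+y_i^2}{1-r_i(T)} .
\]
\end{lemma}

\begin{proof}
Restrict all vectors to $T$ and let $D:=\operatorname{diag}(1-r_i(T))_{i\in T}$,
which is positive definite. The inequality
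$2z_iz_j\le z_i^2u_j/u_i+z_j^2u_i/u_j$ gives $z^\top(I-W_T)z\ge z^\top Dz$ for
all $z$. For $z:=(I-W_T)^{-1}y$ this reads $z^\top Dz\le z^\top y$, and the
Cauchy--Schwarz inequality then gives $z^\top Dz\le y^\top D^{-1}y$. The claim
follows from $2a^\top z\le a^\top D^{-1}a+z^\top Dz$.
\end{proof}

The next lemma provides a lottery in which every agent is free exactly when its
exposure is lowest.

\begin{lemma}[Threshold lottery]\label{lem:threshold}
For every reversible pair and every $\delta\in(0,1)$ there are a
$\delta$-lottery $T$ and numbers $\theta_i\ge0$ such that, almost surely,
$r_i(T)\le\theta_i$ for $i\in T$ and $r_i(T)\ge\theta_i$ for $i\notin T$.
\end{lemma}

\begin{proof}
Take a $\delta$-lottery that minimizes $\E[\mc E(\one_T)]$. Suppose that two
sets $T_1\ni i$ and $T_2\not\ni i$ in its support satisfy $r_i(T_1)>r_i(T_2)$.
Move a small mass $\eta$ from $T_1$ to $T_1\setminus\{i\}$, and the same mass
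from $T_2$ to $T_2\cup\{i\}$. No marginal changes. By \eqref{eq:increment} the
expected energy changes by $2\eta\pi_i(r_i(T_2)-r_i(T_1))<0$, a contradiction.
We can thus let $\theta_i$ be the largest value of $r_i$ over the sets in the
support that contain $i$.
\end{proof}

We have no control over the thresholds. It turns out that none is needed,
because the two worst thresholds give exactly the two terms of \eqref{eq:Phi}.
For later use we allow the threshold property to hold approximately. For random
variables $\xi\in[0,1]$ and $r$ and a number $\theta$, define the
\emph{mismatch}
\begin{equation}\label{eq:mismatch}
\Delta(\xi,r,\theta):=\E\big[\xi(r-\theta)_++(1-\xi)(\theta-r)_+\big]
=\E\big[\xi(r-\theta)+(\theta-r)_+\big].
\end{equation}

\begin{lemma}[Scalar problem]\label{lem:scalar}
Let $b\in(0,1)$, and let $\xi\in[0,1]$ and $r\in[0,b]$ be random variables with
$\E[\xi]=p$ and $\E[r]\le bp$. Then for every $\theta\in\R$,
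\[
\E\Big[\frac{\xi}{1-r}\Big]\le\Phi(b,\delta)
+\frac{\Delta(\xi,r,\theta)}{(1-b)^2}.
\]
\end{lemma}

\begin{proof}
Projecting $\theta$ onto $[0,b]$ does not increase the mismatch, so assume that
$\theta\in[0,b]$. Let $\tilde r:=\min\{r,\theta\}$. Then
\[
\frac1{1-r}\le\frac1{1-\tilde r}+\frac{(r-\theta)_+}{(1-b)^2}
\le1+\frac{\tilde r}{1-\theta}+\frac{(r-\theta)_+}{(1-b)^2}.
\]
We have $\E[\xi\tilde r]\le p\theta$. Since $r\ge\theta-(\theta-r)_+$, we also
have
\[
\E[\xi\tilde r]\le\E[r]-\E[(1-\xi)r]
\le bp-\delta\theta+\E[(1-\xi)(\theta-r)_+].
\]
Combining these bounds gives
\begin{equation}\label{eq:psi}
\E\Big[\frac{\xi}{1-r}\Big]\le\psi(\theta)+\frac{\Delta(\xi,r,\theta)}{(1-b)^2},
\qquad\psi(\theta):=p+\frac{\min\{p\theta,\ bp-\delta\theta\}}{1-\theta}.
\end{equation}
On $[0,bp]$ the minimum equals $p\theta$ and $\psi$ is non-decreasing. On
$[bp,b]$ the function $\psi$ is a ratio of affine functions and hence monotone.
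Its maximum is therefore $\psi(bp)=p/(1-bp)$ or
$\psi(b)=(1-(1+b)\delta)/(1-b)$.
\end{proof}

\subsection{Main result for randomized interventions}

\begin{theorem}\label{thm:main}
Let $\beta\in(0,1)$ and $\delta\in[0,1]$.
\begin{enumerate}
\item For every $N$ and every $W\in\mc W(N,\beta)$ there is a $\delta$-lottery
with $\|\E[M_T]\|\le\Phi(\beta,\delta)$.
\item For every even $N$ there is a symmetric $W\in\mc W(N,\beta)$ with
$W\one=\beta\one$ on which every random set with $\E|T|\ge(1-\delta)N$
satisfies
\[
\|\E[M_T]\|\ge\frac{\E[V(T)]}{N}\ge\Big(1-\frac1N\Big)\Phi(\beta,\delta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) The cases $\delta=0$ and $\delta=1$ are immediate. Otherwise fix
$b\in(\beta,1)$, take the pair given by \eqref{eq:pair} and \eqref{eq:u}, and
let $T$ be the lottery of Lemma~\ref{lem:threshold}. For each $i$, the
variables $\xi=(\one_T)_i$ and $r=r_i(T)\in[0,b]$ satisfy $\E[\xi]=p$,
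$\E[r]=p(Q\one)_i\le bp$ and $\Delta(\xi,r,\theta_i)=0$. By
Lemmas~\ref{lem:diag} and~\ref{lem:scalar},
$a^\top\E[M_T]y\le\Phi(b,\delta)$ for all unit vectors $a,y$. The minimum of
$\|\E[M_T]\|$ over all $\delta$-lotteries is attained, and it is at most
$\Phi(b,\delta)$ for every $b\in(\beta,1)$. Let $b\downarrow\beta$.

2) The first inequality follows by testing with $\one$. For the second,
consider the perfect matching with weight $\beta$ on each link. A pair with
$j=0,1,2$ constrained agents contributes $2/(1-\beta)$, $1$ and $0$ to $V(T)$,
respectively. In each case this is at least $(2-(1+\beta)j)/(1-\beta)$, so
\begin{equation}\label{eq:matching}
V(T)\ge\frac{N-(1+\beta)(N-|T|)}{1-\beta}.
\end{equation}
Hence $\E[V(T)]/N$ is at least the first term of \eqref{eq:Phi}. On the
complete network with weights $\beta/(N-1)$,
\begin{equation}\label{eq:complete}
V(T)=\frac{|T|}{1-\beta(|T|-1)/(N-1)},
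\end{equation}
which is increasing and convex in $|T|\in[0,N]$. Jensen's inequality and
$\beta\delta\le1-\beta p$ give
\[
\frac{\E[V(T)]}N\ge\frac{p}{1-\beta p+\beta\delta/(N-1)}
\ge\Big(1-\frac1N\Big)\frac p{1-\beta p}.
\]
Choose the network that corresponds to the larger term of \eqref{eq:Phi}.
\end{proof}

The first term of \eqref{eq:Phi} is affine in $\delta$, the second is strictly
convex, and they agree at $0$ and at $\delta^\star$. This gives the two regimes
described in the introduction. By Proposition~\ref{prop:compare}, the lottery
of Theorem~\ref{thm:main} guarantees
\[
\|\E[d]\|\le(\kappa_3/\kappa_1)\,\Phi(\beta,\delta)\,\|y\|
\]
for every fixed shock vector $y$, in every game that satisfies
Assumption~\ref{ass:norm} with interaction matrix $W$.

\begin{remark}
For symmetric networks and homogeneous substitutes, \cite{parise} proves strong
monotonicity with $|\lambda_{\min}(P)|$ in place of $\|P\|$.
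Theorem~\ref{thm:main} does not extend to that condition. Take
$P=\one\one^\top-I$, for which $\lambda_{\min}(P)=-1$, and
$J^i=\frac12(x^i)^2+(\beta z^i-y^i)x^i$ on $\R$. The sensitivity matrix on $T$
is $((1-\beta)I+\beta\one\one^\top)^{-1}$, and its trace is at least
$(|T|-1)/(1-\beta)$. Under any $\delta$-lottery its expectation thus has norm
at least $(p-1/N)/(1-\beta)$.
\end{remark}

\section{Deterministic groups of a prescribed size}\label{sec:groups}

We now let the authority constrain exactly $K$ agents, without randomizing. Its
optimal value is
\[
V^\star(W,K):=\min\{V(T):|T|=N-K\}.
\]
Theorem~\ref{thm:main} does not bound this quantity, because the size of its
random set need not be concentrated.

\begin{remark}\label{rem:lovasz}
The argument of \cite{lovasz,berman} covers the case $K=N-N/k$, where $k$
divides $N$. For the pair \eqref{eq:pair}, take a partition of $[N]$ into $k$
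classes with least total energy. By \eqref{eq:increment}, each agent has
exposure at most $b/k$ to its own class. Leave $N/k$ agents of the largest
class free. Lemma~\ref{lem:diag} and $b\downarrow\beta$ give
$V^\star(W,K)\le N/(k-\beta)=N\Phi(\beta,1-1/k)$.
\end{remark}

For doubly stochastic networks we can treat every $K$ exactly.

\begin{theorem}[Doubly stochastic networks]\label{thm:ds}
Let $W$ be non-negative with zero diagonal and with all row and column sums at
most $\beta<1$. For $1\le K\le N-1$,
\begin{equation}\label{eq:finite}
V^\star(W,K)\le\max\left\{\frac{N-(1+\beta)K}{1-\beta},\
\frac{N-K}{1-\beta\frac{N-K-1}{N-1}}\right\}.
\end{equation}
The bound is met by every set $T$ of size $N-K$ whose internal weight
$\one_T^\top W\one_T$ cannot be lowered by exchanging one free and one
constrained agent. If $N$ is even, then equality holds in \eqref{eq:finite} for
the perfect matching or for the complete network.
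\end{theorem}

\begin{proof}
Such a matrix belongs to $\mc W(N,\beta)$, and \eqref{eq:pair} applies with
$u=\one$, $b=\beta$ and $Q=\bar W$. Let $T$ be as in the statement, and write
$t:=N-K$, $r_i:=r_i(T)$ and $S:=\sum_{i\in T}r_i$. Let $k\in T$ have the
largest exposure in $T$, and set $\theta:=r_k\in[0,\beta]$. Exchanging $k$ with
$j\notin T$ changes the internal weight by $2(r_j-\bar W_{jk}-\theta)$, which
must be non-negative. Summing over $j\notin T$ gives
\[
K\theta\le\sum_{i\in T\setminus\{k\}}\ \sum_{j\notin T}\bar W_{ij}
\le\sum_{i\in T\setminus\{k\}}(\beta-r_i)=(t-1)\beta-S+\theta .
\]
Also $S\le t\theta$. By Lemma~\ref{lem:diag},
\[
V(T)\le\sum_{i\in T}\frac1{1-r_i}\le t+\frac{S}{1-\theta}
\le t+\frac{\min\{t\theta,\ (t-1)\beta-(K-1)\theta\}}{1-\theta}.
\]
Let $\theta_0:=\beta(t-1)/(N-1)$. The last expression is increasing on
$[0,\theta_0]$ and monotone on $[\theta_0,\beta]$. Its values at $\beta$ and at
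$\theta_0$ are the two terms of \eqref{eq:finite}. The claim about equality
follows from \eqref{eq:matching} and \eqref{eq:complete}.
\end{proof}

On a general network the energy weighs agent $i$ by $\pi_i$, while the budget
counts all agents equally, and the exchange argument no longer applies. We
instead build an approximate threshold lottery in a bounded number of smooth
steps. This forces its size to concentrate.

\begin{theorem}[General networks]\label{thm:general}
For every fixed $\beta\in(0,1)$,
\[
\lim_{N\to\infty}\ \max_{0\le K\le N}\
\Big|\max_{W\in\mc W(N,\beta)}\frac{V^\star(W,K)}N-\Phi(\beta,K/N)\Big|=0 .
\]
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:matching} and \eqref{eq:complete}. For
odd $N$ we add an isolated agent to the matching, which lowers
\eqref{eq:matching} by at most $1/(1-\beta)$.

For the upper bound fix $b\in(\beta,1)$ and $\tau\in(0,1/4)$. We show that, for
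all $N$ larger than a constant depending only on $\beta,b,\tau$, and for all
$W$ and $K$,
\begin{equation}\label{eq:goal}
\frac{V^\star(W,K)}N\le
\frac{\Phi(b,\delta)+3\tau R/(1-b)^2}{1-2\sqrt\tau},
\qquad\delta:=(K/N-\sqrt\tau)_+ .
\end{equation}
Since $\Phi$ is uniformly continuous on compact subsets of $(0,1)\times[0,1]$,
the theorem follows by letting $\tau\downarrow0$ and then $b\downarrow\beta$.
If $\delta=0$, then \eqref{eq:goal} follows from $\|M_T\|\le1/(1-\beta)$. So
assume that $\delta>0$.

Take $u,\pi,Q$ from \eqref{eq:pair} and \eqref{eq:u}. At most $R\sqrt N$ agents
have $\pi_i>\sqrt N$. We constrain them, and restrict all vectors, matrices and
sums to the other agents. Then $1\le u_i\le N^{1/4}$, $Q\one\le b\one$ and
$\Pi:=\sum_i\pi_i\le RN$.

\emph{Step 1: a smooth response.} Let $\sigma$ be the projection of $\R$ onto
$[0,1]$. Given a random vector $\xi$ with entries in $[0,1]$, let $r:=Q\xi$ and
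define its \emph{response} $\xi'$ by
\[
\xi_i':=\sigma\big((\theta_i-r_i-\tau\omega_i)/\tau^2\big).
\]
Here the $\omega_i$ are new independent uniform variables on $[0,1]$. The
deterministic number $\theta_i$ is chosen, by continuity, so that
$\E[\xi_i']=p$. Given $r_i$, we have $0<\xi_i'<1$ only if $\omega_i$ lies in an
interval of length $\tau$. Moreover $\xi_i'=0$ if $r_i\ge\theta_i$, and
$\xi_i'=1$ if $r_i\le\theta_i-2\tau$. Hence
\begin{equation}\label{eq:response}
\Pr[0<\xi_i'<1]\le\tau,\qquad\Delta(\xi_i',r_i,\theta_i)\le2\tau .
\end{equation}

\emph{Step 2: descent.} Start with the response to the zero vector. Given the
current $\xi$, which satisfies $\E[\xi]=p\one$, form its response $\xi'$ and
set $\Delta_i:=\Delta(\xi_i,r_i,\theta_i)$. Stop if
$\sum_i\pi_i\Delta_i\le3\tau\Pi$.

Suppose that we do not stop. Since $\xi_i$ and $\xi_i'$ have the same mean,
\eqref{eq:mismatch} and \eqref{eq:response} give
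$\E[(\xi_i'-\xi_i)r_i]\le2\tau-\Delta_i$. Replacing $\xi_i$ by $\xi_i'$ for all
$i$ in a set $A$ changes the energy by
\[
2\sum_{i\in A}\pi_i(\xi_i'-\xi_i)r_i
+\sum_{i,j\in A,\ i\ne j}\pi_iQ_{ij}(\xi_i'-\xi_i)(\xi_j'-\xi_j).
\]
If $A$ contains each agent independently with probability $\tau$, then the
expected change is at most
\[
2\tau\Big(2\tau\Pi-\sum_i\pi_i\Delta_i\Big)+\tau^2\Pi<-\tau^2\Pi .
\]
So some deterministic set $A$ lowers $\E[\mc E(\xi)]$ by more than $\tau^2\Pi$.
Update $\xi$ on this set, which preserves $\E[\xi]=p\one$, and repeat.

As $0\le\mc E\le\Pi$, the procedure stops after $m\le\tau^{-2}$ updates. The
number $m$, the sets $A$ and the thresholds are all deterministic. For the
final $\xi$ let $T:=\{i:\xi_i=1\}$. Then $\one_T\le\xi$ and $r_i(T)\le r_i$.
Lemmas~\ref{lem:diag} and~\ref{lem:scalar}, together with $\pi_i\ge1$, give
\begin{equation}\label{eq:value}
\E[V(T)]\le\sum_i\E\Big[\frac{\xi_i}{1-r_i}\Big]
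\le N\Phi(b,\delta)+\frac{3\tau RN}{(1-b)^2}.
\end{equation}

\emph{Step 3: concentration.} Let $Z:=\sum_i\xi_i$. Suppose that the variables
$\omega_j$ of one agent $j$ are changed arbitrarily in all rounds. Let $g^\ell$
be the vector of absolute changes in $\xi$ after $\ell$ updates. Then
\[
g^0\le e_j,\qquad g^{\ell+1}\le e_j+g^\ell+\tau^{-2}Qg^\ell .
\]
By induction $g^\ell\le(2I+\tau^{-2}Q)^\ell e_j$. So $Z$ changes by at most
$c_j:=\one^\top(2I+\tau^{-2}Q)^me_j$. With $U:=\operatorname{diag}(u)$ we have
$Q=U^{-1}\bar WU$, and therefore
\[
\|c\|=\|U(2I+\tau^{-2}\bar W)^mU^{-1}\one\|\le(2+\tau^{-2})^mN^{3/4}.
\]
By the Efron--Stein inequality, a function of independent inputs that changes
by at most $c_j$ when input $j$ changes has variance at most $\|c\|^2$
\cite[Ch.~3]{boucheron}. Each $\xi_i$ is a coordinate of the response in a
fixed round, so $\E[Z-|T|]\le\tau N$ by \eqref{eq:response}. Finally,
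$\E[Z]\ge pN-R\sqrt N$. For large $N$ we obtain
\[
\E[(pN-|T|)_+]\le R\sqrt N+\|c\|+\tau N\le2\tau N .
\]
Since $N-K=(p-\sqrt\tau)N$, Markov's inequality shows that $|T|\ge N-K$ with
probability at least $1-2\sqrt\tau$. Some outcome in this event has
$V(T)\le\E[V(T)]/(1-2\sqrt\tau)$. Passing to a subset of size $N-K$ does not
increase $V$, so \eqref{eq:value} implies \eqref{eq:goal}.
\end{proof}

\section{Key players in quadratic network games}\label{sec:quad}

\subsection{The setting}

Let $\mc X^i=\R$ and $J^i=\frac12(x^i)^2-\gamma(z^i+y^i)x^i$, with $\gamma>0$
and $\gamma\|P\|\le\beta$. Assumption~\ref{ass:norm} holds with $\kappa_1=1$,
$\kappa_2=\kappa_3=\gamma$ and $W=\gamma P$, and the equilibrium is
$x^\star(y\mid T)=\gamma M_Ty$. By block inversion, $M_T$ is the sensitivity
matrix $L-LA^\top(ALA^\top)^{-1}AL$ of \cite{parise}, where $L=(I-W)^{-1}$ and
the rows of $A$ are the $e_k^\top$ with $k\notin T$.

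If the shocks have a common mean $\hat y>0$, then the expected sum of the
strategies is $\gamma\hat yV(T)$, which is the ex-ante objective of
\cite{parise}. Our lower bounds apply to the deterministic shock
$y=\hat y\one$. They therefore also bind an authority that decides ex-post.

\begin{definition}[Inter-centrality \cite{ballester06,parise}]
The inter-centrality of an agent $k$ in the free set $T$ is
\[
w^k(T):=\frac{(\one^\top M_Te_k)(e_k^\top M_T\one)}{(M_T)_{kk}} .
\]
\end{definition}

This quantity equals $V(T)-V(T\setminus\{k\})$, so it identifies the best
single agent. There are two natural ways to use it for a group. The
\emph{ranking rule} constrains the $K$ agents with the largest $w^k([N])$. The
\emph{greedy rule} constrains, $K$ times in a row, an agent with the largest
$w^k(T)$ in the current free set.

\subsection{A lower bound for the key-player rules}

\begin{proposition}\label{prop:greedy}
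Let $\beta\in[0.9,1)$, let $N\ge40$ be a multiple of $10$, and let $K=N/2$.
There is a symmetric $W\in\mc W(N,\beta)$ on which the free set $T$ of either
rule satisfies
\[
V(T)\ge\frac{N}{15(1-\beta)},\qquad\text{whereas}\qquad
V^\star(W,K)\le\frac N{2-\beta}.
\]
\end{proposition}

\begin{proof}
The bound on $V^\star$ is Remark~\ref{rem:lovasz} with $k=2$. Take $q:=4N/5$
\emph{core} agents, matched in pairs by links of weight $\beta^3$. Join each of
the other $q/4$ agents, the \emph{decoys}, to every core agent by a link of
weight $c/q$, where $c:=2\beta\sqrt{1-\beta^2}$. The positive vector that
equals $1$ on the core and $c/\beta$ on the decoys is an eigenvector with
eigenvalue $\beta$, because $\beta^3+c^2/(4\beta)=\beta$. Since $W$ is
symmetric and non-negative, $\|W\|=\beta$.

Suppose that $T$ consists of the core and $\ell\ge1$ decoys. By symmetry,
$M_T\one$ has a common value $v>0$ on the core, and it has the value $1+cv$ on
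the free decoys. For a core agent $i$, the walks inside its pair give
$(M_T)_{ii}\ge1/(1-\beta^6)$. For a free decoy $k$, solving $z=e_k+W_Tz$ gives
\[
(M_T)_{kk}=1+\frac{c^2}{q(1-\beta^3-\ell c^2/q)}
\le1+\frac{c^2}{q(1-\beta)}\le1+\frac8q\le\frac54,
\]
where we used $\beta^3+c^2/4\le\beta$ and $q\ge32$. Therefore
\[
w^k(T)\ge\tfrac{16}5\beta^2(1-\beta^2)v^2
>(1+\beta^2+\beta^4)(1-\beta^2)v^2\ge w^i(T).
\]
The strict inequality holds because $\beta^{-2}+\beta^2<2.2$ for
$\beta\in[0.9,1)$.

Both rules thus constrain all $N/5$ decoys and only $3N/10$ core agents. At
least $N/10$ of the $2N/5$ pairs remain intact. Each of them contributes
$2/(1-\beta^3)\ge2/(3(1-\beta))$ to $V(T)$.
\end{proof}

Without any intervention, $V\le N/(1-\beta)$. On this network the two rules
therefore gain at most a factor of $15$ over doing nothing, while the gain of
the optimal group is unbounded as $\beta\to1$.

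\section{Opinion dynamics on row stochastic networks}\label{sec:opinion}

\subsection{The setting}

Let $P$ be row stochastic with zero diagonal. In the Friedkin--Johnsen model
with equal stubbornness \cite{friedkin}, a free agent with initial opinion
$y^i\in[0,1]$ repeatedly replaces its opinion $x^i$ by
$\beta(Px)_i+(1-\beta)y^i$. As in the rumour model of \cite{parise},
constrained agents are held at zero. Set $W:=\beta P$. The norm of $W$ may now
exceed one, but its row sums are $\beta<1$. So $M_T$ is still well defined,
non-negative and non-decreasing in $T$, and the opinions converge to
\[
x^\star(y\mid T)=(1-\beta)M_Ty\le(1-\beta)M_T\one .
\]
If $P$ is doubly stochastic, then Theorem~\ref{thm:ds} applies. We now drop
this assumption, and we bound every opinion instead of their sum.

\subsection{A guarantee for every agent}

\begin{theorem}\label{thm:row}
Let $W=\beta P$, with $P$ row stochastic with zero diagonal. For every
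$\delta\in[0,1]$ there is a $\delta$-lottery with
$\E[M_T\one]\le(\Phi(\beta,\delta)+\frac12)\one$. If $\delta=1/2$ or
$\delta\ge(1+\beta)/(2+\beta)$, then there is one with
$\E[M_T\one]\le\Phi(\beta,\delta)\one$.
\end{theorem}

By the second part of Theorem~\ref{thm:main}, no constant smaller than
$\Phi(\beta,\delta)$ is valid for all such networks.

\begin{proof}
We begin with the second claim, and we may assume that $\delta<1$. Let
$h:=1/(1-\beta p)$. Since $\delta\ge1/2>\delta^\star$, we have
$\Phi(\beta,\delta)=ph$. The quantity $\nu^\top\E[M_T\one]$ is bilinear in the
probability vector $\nu$ and the law of $T$. By the minimax theorem and
continuity, it suffices to find for each positive probability vector $\nu$ a
$\delta$-lottery with $\nu^\top\E[M_T\one]\le ph$.

Let $\pi^\top:=\nu^\top(I-pW)^{-1}$. Then $\pi\ge\nu$, $\pi^\top\one=h$ and
$p\,\pi^\top W=\pi^\top-\nu^\top$. Define a reversible pair $(\pi,Q)$ by
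\[
Q_{ij}:=\frac{\pi_iW_{ij}+\pi_jW_{ji}}{2\pi_i}.
\]
Under any $\delta$-lottery, the mean exposure of agent $i$ is
$s_i:=p(Q\one)_i=\frac12(\beta p+1-\nu_i/\pi_i)<1$. It follows that
\begin{equation}\label{eq:s}
2\pi_i(1-s_i)=\pi_i/h+\nu_i,\qquad\sum_i\pi_i(1-s_i)=1 .
\end{equation}

We claim that some $\delta$-lottery satisfies, for every $i$,
\begin{equation}\label{eq:claim}
r_i(T)<1\ \text{ whenever } i\in T,\qquad
\E\Big[\frac{1}{1-r_i(T)}\ \Big|\ i\in T\Big]\le\frac1{1-s_i}.
\end{equation}
If $\delta=1/2$, take a partition into two classes with least total energy, and
let $T$ be either class with probability $1/2$. By \eqref{eq:increment},
$r_i(T)\le s_i$ for $i\in T$, which gives \eqref{eq:claim}.

If $\delta\ge(1+\beta)/(2+\beta)$, then $s_i<(1+\beta p)/2\le\delta$. Take the
lottery of Lemma~\ref{lem:threshold}. Its threshold property gives
\[
0\le\E[(\one_T)_i\,r_i(T)]\le\min\{p\theta_i,\ s_i-\delta\theta_i\}.
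\]
In particular $\theta_i\le s_i/\delta<1$. As in \eqref{eq:psi},
\[
p\,\E\Big[\frac{1}{1-r_i(T)}\ \Big|\ i\in T\Big]
\le p+\frac{\min\{p\theta_i,\ s_i-\delta\theta_i\}}{1-\theta_i}.
\]
The right side increases in $\theta_i$ on $[0,s_i]$. It decreases on $[s_i,1)$,
because $s_i<\delta$. Its value at $s_i$ is $p/(1-s_i)$, and this proves
\eqref{eq:claim}.

Now fix an outcome $T$, and write $v:=M_T\one$ and $r_i:=r_i(T)$. The vector
$v$ vanishes outside $T$, and $v_i-(Wv)_i=1$ for $i\in T$. Using
$2v_iv_j\le v_i^2+v_j^2$ for $i,j\in T$ and then completing a square, we get
\begin{align*}
\pi^\top v=\sum_{i\in T}\pi_iv_i\big(v_i-(Wv)_i\big)
&\ge\sum_{i\in T}\pi_i(1-r_i)v_i^2\\
&\ge\sum_{i\in T}\pi_i\Big(2h(1-s_i)v_i-\frac{h^2(1-s_i)^2}{1-r_i}\Big).
\end{align*}
By \eqref{eq:s}, the terms that are linear in $v$ add up to
$\pi^\top v+h\nu^\top v$. Cancelling $\pi^\top v$ leaves
\[
\nu^\top v\le h\sum_{i\in T}\frac{\pi_i(1-s_i)^2}{1-r_i}.
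\]
By \eqref{eq:claim} and \eqref{eq:s}, the expectation of the right side is at
most $ph\sum_i\pi_i(1-s_i)=ph$. This proves the second claim.

It remains to prove the first claim for the other budgets. If $\delta<1/2$, use
the $\frac12$-lottery of the second claim with probability $2\delta$, and
otherwise constrain nobody. Each entry of $\E[M_T\one]$ is then at most
\[
\frac{1-2\delta}{1-\beta}+\frac{2\delta}{2-\beta}
=\frac{1-(1+\beta)\delta}{1-\beta}+\frac{\beta\delta}{2-\beta}
\le\Phi(\beta,\delta)+\frac12 .
\]
If $1/2<\delta<(1+\beta)/(2+\beta)$, use the $\frac12$-lottery and then
constrain each free agent with probability $2\delta-1$. Each entry of
$\E[M_T\one]$ is at most $1/(2-\beta)<1$, while $\Phi(\beta,\delta)\ge1/2$ in
this range.
\end{proof}

With $\delta=1/2$, the expected final opinion of every agent is thus at most
$(1-\beta)/(2-\beta)$, whatever the rumour. The limit of vanishing stubbornness
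is a statement about Markov chains.

\begin{corollary}[Hitting times]
Consider a finite Markov chain whose transition matrix has zero diagonal, and
let $\delta=1/2$ or $\delta\in[2/3,1]$. There is a random set of states,
independent of the chain and containing each state with probability $\delta$,
whose expected hitting time from every initial state is at most
$(1-\delta)/\delta$. Here the expectation is over both the set and the chain.
No smaller constant is valid for all such chains. For $\delta<1/2$ no finite
constant is valid.
\end{corollary}

\begin{proof}
Let $(X_k)$ be the chain, $P$ its transition matrix and $W=\beta P$. Then
\[
(M_T\one)_i=\sum_{k\ge0}\beta^k\Pr[X_0,\dots,X_k\in T\mid X_0=i].
\]
As $\beta\uparrow1$, this increases to the mean of
$\min\{k\ge0:X_k\notin T\}$. Take the lotteries of Theorem~\ref{thm:row} along
a sequence $\beta_\ell\uparrow1$ on which their laws converge. For a fixed
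$\beta$, all of them with $\beta_\ell\ge\beta$ satisfy
$\E[M_T\one]\le\Phi(\beta_\ell,\delta)\one\le(p/\delta)\one$, and hence so does
their limit. Let $\beta\uparrow1$ and take the complement of $T$ as the target.

Conversely, by the second part of Theorem~\ref{thm:main}, a valid constant is
at least $\sup_{\beta<1}\Phi(\beta,\delta)$. This equals $p/\delta$ for
$\delta\ge1/2$ and is infinite for $\delta<1/2$.
\end{proof}

\section{Conclusion}

Under the norm condition, $\Phi(\beta,\delta)$ is the exact limit of what can
be guaranteed by constraining a fraction $\delta$ of the agents. A lottery
reaches it on every network, and a deterministic group reaches it in the limit
of large populations. Selection by inter-centrality can miss it by an unbounded
factor. We leave two questions open. The first is whether the finite population
bound \eqref{eq:finite} holds on all of $\mc W(N,\beta)$. The second is whether
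the additive $1/2$ in Theorem~\ref{thm:row} can be removed for every budget.

\end{document}
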